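\documentclass{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\av}[1]{\overline{#1}}

\begin{document}

\title[Estimation for second order SPDEs: a short proof]
{Minimum contrast estimation for second order stochastic partial differential equations: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Two families of estimators, proposed by Jan\'ak for the damping and stiffness coefficients of a linear stochastic equation of second order in time, are considered. Their strong consistency, their asymptotic normality with explicit variances, and the comparison of these variances are derived from the scalar It\^o product rule. Neither a formula for the semigroup nor an ergodic theorem is used. The joint limit law is also obtained, and the noise may be degenerate.
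\end{abstract}

\maketitle

\section{Introduction}

Drift parameters of a stable linear stochastic partial differential equation can be recovered from long time averages of its solution. Minimum contrast estimators of this kind go back to Koski and Loges \cite{KL}. Their consistency is usually deduced from an ergodic theorem, as in Maslowski and Posp\'{\i}\v{s}il \cite{MP}. For a single parameter multiplying the drift, K\v{r}\'{\i}\v{z} and Maslowski \cite{KM} proved asymptotic normality by the fourth moment theorem. Likelihood methods for the wave equation, with fixed time and a growing number of modes, are treated in \cite{LL}.

Jan\'ak \cite{J} introduced minimum contrast estimators for equations of second order in time, the model case being
\begin{equation}\label{wave}
\frac{\partial^2u}{\partial t^2}(t,\xi)=b\Delta u(t,\xi)-2a\frac{\partial u}{\partial t}(t,\xi)+\eta(t,\xi),
\quad (t,\xi)\in\mathbb R_+\times D,
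\end{equation}
with Dirichlet conditions on a bounded domain $D\subset\mathbb R^d$. The parameters $a,b>0$ are unknown, and the Gaussian noise $\eta$ is white in time with a nuclear covariance $Q$ in space. His main result says that two families $(\hat a_T,\hat b_T)$ and $(\tilde a_T,\tilde b_T)$ are strongly consistent and asymptotically normal, and that the second has strictly smaller limiting variances (\cite{J}, Theorems 4.3, 4.5, 5.4, 5.8 and 5.10). The proof computes the semigroup and its adjoint in three spectral regimes and integrates them to find the invariant covariance. It then uses the ergodic theorem of \cite{MP}, both for consistency and for the quadratic variations in a martingale central limit theorem.

Our purpose is to prove all of these statements without that computation and without ergodic theory. We write down the differentials of the products of two Fourier coefficients of the solution. Averaged in time, they become four linear equations for four time averages, with errors of order $T^{-1/2}$ in $L^1$. Solving the equations shows at once that the averages converge and what their limits are, whatever the spectral regime. The same rate, together with monotonicity, gives strong consistency. Finally, $\tilde a_T$ and $\tilde b_T$ are shown to be asymptotically independent, and the errors of $\hat a_T$ and $\hat b_T$ are linear combinations of theirs. One limit theorem therefore covers all four estimators, and the comparison of variances needs no calculation. Only second moments of the solution are estimated, and $Q$ need not commute with the Laplacian.

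Several ingredients are borrowed. The two energy balances in Lemma \ref{balance}, and the use of the martingale central limit theorem on them, come from \cite{J} (see Lemma 5.7 there). Both tools are proved again below. The sequel \cite{J2} applies It\^o's formula to pairs of modes for diagonal $Q$, but still relies on the ergodic theorem and on the covariance computed in \cite{J}. In finite dimensions, passing from It\^o's formula to a Lyapunov equation for the empirical covariance is a known device (see, e.g., \cite{SF}, Lemma 5), and closed formulae for cross-modal moments are classical in random vibration \cite{DK}. The modified energy in Lemma \ref{bound} is standard for damped waves (cf.\ \cite{C}). The passage from a subsequence to all times by monotonicity is familiar from Etemadi's proof of the strong law \cite{E}.

Section \ref{prelim} fixes the setting and recalls two textbook facts. Section \ref{averages} finds the limits of the time averages and, as a by-product, the invariant covariance of \cite{J}, Theorem 3.11. Consistency is proved in Section \ref{estimation}. Section \ref{normality} contains the limit laws and their comparison, and Section \ref{examples} returns to the wave and plate equations.

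We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $L^2(D)$, square brackets for quadratic (co)variation, and $\Rightarrow$ for convergence in law. The time average of a process $f$ is $\av f=\frac1T\int_0^Tf(t)\,dt$. Unless stated otherwise, limits are taken as $T\to\infty$.

\section{Preliminaries}\label{prelim}

Let $\{e_n,n\in\mathbb N\}$ be an orthonormal basis of $L^2(D)$. We assume the following.
\begin{itemize}
\item[(A1)] $A$ is self-adjoint, $Ae_n=-\alpha_ne_n$, and $\alpha_*:=\inf_n\alpha_n>0$.
\item[(A2)] $W$ is a Wiener process in $L^2(D)$ with covariance $Q$, and $\tau:=\Tr Q\in(0,\infty)$.
\item[(A3)] The initial value $x_0$ is independent of $W$ and $\E\|x_0\|_V^2<\infty$, where
$$V=\Dom((-A)^{1/2})\times L^2(D),\qquad \|x\|_V^2=|(-A)^{1/2}x_1|^2+|x_2|^2.$$
\end{itemize}
These conditions are implied by those of \cite{J}, where $W=\Phi_1B$, the operator $Q=\Phi_1\Phi_1^*$ is strictly positive, and $0<\alpha_n\to\infty$. For $a,b>0$, the equation for $X=(u,v)^\top$ reads
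\begin{equation}\label{eq}
dX=\mathcal AX\,dt+\begin{pmatrix}0\\ dW\end{pmatrix},\quad X(0)=x_0,\qquad
\mathcal A=\begin{pmatrix}0&I\\ bA&-2aI\end{pmatrix},
\end{equation}
with $\Dom(\mathcal A)=\Dom(A)\times\Dom((-A)^{1/2})$.

Without its bounded damping term, $\mathcal A$ is skew-adjoint for the equivalent norm $(b|(-A)^{1/2}x_1|^2+|x_2|^2)^{1/2}$. Hence $\mathcal A$ generates a $C_0$-group $S(t)$, and \eqref{eq} has the continuous mild solution $X(t)=S(t)x_0+\int_0^tS(t-s)(0,dW(s))^\top$, whose second moment is locally bounded. Put
$$u_n=\langle u,e_n\rangle,\quad v_n=\langle v,e_n\rangle,\quad w_n=\langle W,e_n\rangle,\quad
\beta_n=b\alpha_n,\quad q_{nk}=\langle Qe_n,e_k\rangle.$$
The projection onto the plane spanned by $(e_n,0)^\top$ and $(0,e_n)^\top$ commutes with $\mathcal A$, and so with $S(t)$. It turns the mild formula into the variation of constants formula for
\begin{equation}\label{mode}
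du_n=v_n\,dt,\qquad dv_n=-(\beta_nu_n+2av_n)\,dt+dw_n,\qquad [w_n,w_k]_t=q_{nk}t.
\end{equation}

The first of our two facts serves only to express the results through the invariant measure, as \cite{J} does. The limit theorems do not depend on it.

\begin{proposition}\label{invariant}
Suppose that $\|S(t)\|\le Ce^{-\rho t}$ for some $C,\rho>0$ and all $t\ge0$. Then \eqref{eq} has exactly one invariant probability measure. It is a centered Gaussian measure on $V$, and the law of $X(t)$ converges weakly to it as $t\to\infty$, for every initial value.
\end{proposition}
\begin{proof}
See \cite{DZ}, Chapter 11.
\end{proof}

The second is the central limit theorem for continuous martingales (cf.\ \cite{K}, Chapter 1). We recall its standard proof.

\begin{proposition}\label{clt}
Let $L$ be a continuous real martingale with $L_0=0$. If $[L]_T/T$ tends in probability to a constant $\sigma^2$, then $L_T/\sqrt T\Rightarrow N(0,\sigma^2)$.
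\end{proposition}
\begin{proof}
Let $\theta\in\mathbb R$ and $\nu=T\wedge\inf\{t:[L]_t\ge(\sigma^2+1)T\}$. Up to time $\nu$, the local martingale $\exp(i\theta L_t/\sqrt T+\theta^2[L]_t/(2T))$ is bounded by $e^{\theta^2(\sigma^2+1)/2}$, so its value at $\nu$ has mean one. Since $\mathbb P(\nu=T)\to1$, bounded convergence gives $e^{\theta^2\sigma^2/2}\,\E e^{i\theta L_T/\sqrt T}\to1$.
\end{proof}

\section{Time averages and the covariance operator}\label{averages}

The product rule applied to \eqref{mode} gives, for all $n$ and $k$,
\begin{align}
d(u_nu_k)&=(v_nu_k+u_nv_k)\,dt,\label{uu}\\
d(v_nu_k)&=(v_nv_k-\beta_nu_nu_k-2av_nu_k)\,dt+u_k\,dw_n,\label{vu}\\
d(v_nv_k)&=(q_{nk}-\beta_nu_nv_k-\beta_kv_nu_k-4av_nv_k)\,dt+v_k\,dw_n+v_n\,dw_k.\label{vv}
\end{align}
Taking $k=n$, we find that $\mathcal E_n=\beta_nu_n^2+v_n^2$ and $F_n=u_nv_n+au_n^2$ satisfy
\begin{equation}\label{EF}
d\mathcal E_n=(q_{nn}-4av_n^2)\,dt+2v_n\,dw_n,\qquad
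dF_n=(v_n^2-\beta_nu_n^2)\,dt+u_n\,dw_n.
\end{equation}
We need a single a priori estimate.

\begin{lemma}\label{bound}
With $K=2+4a^2/(b\alpha_*)$,
\begin{equation}\label{gronwall}
\E\,\mathcal E_n(t)\le 2Ke^{-2at/K}\,\E\,\mathcal E_n(0)+\frac Ka\,q_{nn},\qquad t\ge0.
\end{equation}
In particular, the numbers $c_n=\sup_{t\ge0}\E\big(\mathcal E_n(t)+u_n^2(t)\big)$ are summable.
\end{lemma}
\begin{proof}
The process
$$G_n=\mathcal E_n+2aF_n=\beta_nu_n^2+\tfrac12v_n^2+\tfrac12(v_n+2au_n)^2$$
lies between $\frac12\mathcal E_n$ and $K\mathcal E_n$. The stochastic integrals in \eqref{EF} are martingales, since second moments are locally bounded. Therefore
$$\frac d{dt}\,\E G_n=q_{nn}-2a\,\E\,\mathcal E_n\le q_{nn}-\frac{2a}K\,\E G_n,$$
and Gronwall's lemma gives \eqref{gronwall}. Summability follows from (A2), (A3) and $u_n^2\le\mathcal E_n/(b\alpha_*)$.
\end{proof}

The next lemma is the main step. Set
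$$\Gamma_{nk}=(\beta_n-\beta_k)^2+8a^2(\beta_n+\beta_k)
=b^2(\alpha_n-\alpha_k)^2+8a^2b(\alpha_n+\alpha_k)>0.$$

\begin{lemma}\label{pairs}
For all $n$ and $k$, in $L^1(\Omega)$,
\begin{equation}\label{limits}
\av{u_nu_k}\to\frac{4a\,q_{nk}}{\Gamma_{nk}},\qquad
\av{v_nu_k}\to\frac{(\beta_k-\beta_n)q_{nk}}{\Gamma_{nk}},\qquad
\av{v_nv_k}\to\frac{2a(\beta_n+\beta_k)q_{nk}}{\Gamma_{nk}}.
\end{equation}
\end{lemma}
\begin{proof}
Integrate \eqref{uu}--\eqref{vv} over $[0,T]$ and divide by $T$. By Lemma \ref{bound}, the left-hand sides are $O(T^{-1})$ in $L^1$. The stochastic terms are $O(T^{-1/2})$ in $L^2$ because, for instance, $\E(\int_0^Tu_k\,dw_n)^2\le q_{nn}c_kT$. Write $\approx$ for equality up to a term tending to zero in $L^1$. Using \eqref{vu} for both orders of the indices, we get
\begin{align*}
\av{u_nv_k}&\approx-\av{v_nu_k},\\
\av{v_nv_k}&\approx\beta_n\,\av{u_nu_k}+2a\,\av{v_nu_k},\\
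\av{v_nv_k}&\approx\beta_k\,\av{u_nu_k}-2a\,\av{v_nu_k},\\
q_{nk}&\approx(\beta_k-\beta_n)\,\av{v_nu_k}+4a\,\av{v_nv_k},
\end{align*}
where the first line has been substituted into the last two. The difference and the sum of the middle lines give
$$\av{v_nu_k}\approx\frac{\beta_k-\beta_n}{4a}\,\av{u_nu_k},\qquad
\av{v_nv_k}\approx\frac{\beta_n+\beta_k}2\,\av{u_nu_k}.$$
The last line now reads $q_{nk}\approx\frac{\Gamma_{nk}}{4a}\,\av{u_nu_k}$, and all three limits follow.
\end{proof}

The invariant covariance can be read off from \eqref{limits}.

\begin{theorem}\label{covariance}
Equation \eqref{eq} has a unique invariant measure $N(0,Q_\infty)$, which is the weak limit of the law of $X(t)$ for every initial value. For $x\in V$ and $x_{i,n}=\langle x_i,e_n\rangle$,
$$Q_\infty x=\sum_{n=1}^\infty\sum_{k=1}^\infty\frac{q_{nk}}{\Gamma_{nk}}
\begin{pmatrix}
\big(4a\alpha_nx_{1,n}+b(\alpha_k-\alpha_n)x_{2,n}\big)e_k\\[2pt]
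\big(b\alpha_n(\alpha_n-\alpha_k)x_{1,n}+2ab(\alpha_n+\alpha_k)x_{2,n}\big)e_k
\end{pmatrix}.$$
\end{theorem}
\begin{proof}
The proof of \eqref{gronwall} also applies when $Q=0$. Summing over $n$ in that case gives $\|S(t)\|\le Ce^{-at/K}$, so Proposition \ref{invariant} yields the first assertion.

Let $x_0$ have the invariant law. Then $\E u_nu_k$, $\E v_nu_k$ and $\E v_nv_k$ are constant in time, and so equal the limits in \eqref{limits}. For $x=(x_{1,n}e_n,x_{2,n}e_n)^\top$ we have
$$Q_\infty x=\E\big(\langle X,x\rangle_VX\big)=\E\big((\alpha_nx_{1,n}u_n+x_{2,n}v_n)X\big),$$
which is the $n$-th term of the outer sum. The general case follows by linearity and continuity.
\end{proof}

\section{Parameter estimation}\label{estimation}

The observed statistics are
$$Y_T=\av{|(-A)^{1/2}u|^2},\qquad H_T=\av{|v|^2},\qquad I_T=Y_T+H_T=\av{\|X\|_V^2},$$
and the estimators of \cite{J} are
\begin{equation}\label{estimators}
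\hat a_T=\frac{(b+1)\tau}{4bI_T},\qquad \hat b_T=\frac{\tau}{4aI_T-\tau},\qquad
\tilde a_T=\frac{\tau}{4H_T},\qquad \tilde b_T=\frac{H_T}{Y_T}.
\end{equation}
Each of the first two treats the other parameter as known. All four denominators will be seen to have positive almost sure limits, so the value assigned to an estimator when its denominator vanishes does not matter.

Define the martingales
$$M_T=\int_0^T\langle v,dW\rangle,\qquad N_T=\int_0^T\langle u,dW\rangle.$$

\begin{lemma}\label{balance}
We have $\E M_T^2+\E N_T^2\le CT$ for some constant $C$, and
\begin{equation}\label{rep}
T(4aH_T-\tau)=2M_T+r_T,\qquad T(bY_T-H_T)=N_T+r_T',
\end{equation}
where $r_T$ and $r_T'$ are bounded in $L^1(\Omega)$ uniformly in $T$.
\end{lemma}
\begin{proof}
By the It\^o isometry and $\|Q\|\le\tau$,
$$\E\Big(M_T-\sum_{n\le m}\int_0^Tv_n\,dw_n\Big)^2\le\tau T\sum_{n>m}c_n,\qquad m\ge0,$$
and the same holds for $N_T$ and $u_n$. The case $m=0$ is the first claim. Now integrate \eqref{EF} over $[0,T]$ and sum over $n$. All the series converge in $L^1$, by this estimate and Lemma \ref{bound}. We obtain \eqref{rep} with
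$$r_T=\sum_n\big(\mathcal E_n(0)-\mathcal E_n(T)\big),\qquad r_T'=\sum_n\big(F_n(0)-F_n(T)\big).$$
These are bounded in $L^1$, since $\E\,\mathcal E_n\le c_n$ and $\E|F_n|\le(1+a)c_n$.
\end{proof}

\begin{theorem}\label{consistency}
Almost surely, $H_T\to\frac{\tau}{4a}$ and $Y_T\to\frac{\tau}{4ab}$. Consequently $\hat a_T,\tilde a_T\to a$ and $\hat b_T,\tilde b_T\to b$ almost surely.
\end{theorem}
\begin{proof}
By Lemma \ref{balance}, the error $\varepsilon_T=|H_T-\frac\tau{4a}|+|Y_T-\frac\tau{4ab}|$ has mean $O(T^{-1/2})$. Thus $\E\sum_j\varepsilon_{j^3}<\infty$, and $\varepsilon_{j^3}\to0$ almost surely as $j\to\infty$. Since $TH_T$ is nondecreasing in $T$,
$$\Big(\frac j{j+1}\Big)^3H_{j^3}\le H_T\le\Big(\frac{j+1}j\Big)^3H_{(j+1)^3},\qquad j^3\le T\le(j+1)^3,$$
and likewise for $Y_T$. This proves the first assertion. The second follows by substitution into \eqref{estimators}.
\end{proof}

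\section{Asymptotic normality of the estimators}\label{normality}

\subsection{Joint asymptotic normality of $\tilde a_T$, $\tilde b_T$}
All limiting variances are built from the two numbers
\begin{equation}\label{Sigma}
\Sigma_u=\sum_{n,k}\frac{4a\,q_{nk}^2}{\Gamma_{nk}},\qquad
\Sigma_v=\sum_{n,k}\frac{2ab(\alpha_n+\alpha_k)\,q_{nk}^2}{\Gamma_{nk}}.
\end{equation}

\begin{lemma}\label{brackets}
Both $\Sigma_u$ and $\Sigma_v$ are finite and positive. In $L^1(\Omega)$,
$$\av{\langle Qu,u\rangle}\to\Sigma_u,\qquad \av{\langle Qv,v\rangle}\to\Sigma_v,\qquad \av{\langle Qv,u\rangle}\to0.$$
\end{lemma}
\begin{proof}
The three averages are $\sum q_{nk}\av{u_nu_k}$, $\sum q_{nk}\av{v_nv_k}$ and $\sum q_{nk}\av{v_nu_k}$. As $q_{nk}^2\le q_{nn}q_{kk}$, the $(n,k)$ term of each series has $L^1$ norm at most $\sqrt{q_{nn}c_n}\sqrt{q_{kk}c_k}$ for every $T$. These bounds sum to at most $\tau\sum_nc_n$, by the Cauchy--Schwarz inequality. So Lemma \ref{pairs} may be applied term by term, and the limiting series converge absolutely. The third one vanishes because its terms are antisymmetric in $(n,k)$. The terms in \eqref{Sigma} are nonnegative, and $q_{nn}>0$ for some $n$, which gives positivity.
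\end{proof}

\begin{theorem}\label{tilde}
We have $\sqrt T(\tilde a_T-a,\tilde b_T-b)\Rightarrow(\zeta_a,\zeta_b)$, where $\zeta_a$ and $\zeta_b$ are independent centered Gaussian variables with variances
$$\sigma_a^2=\frac{4a^2}{\tau^2}\,\Sigma_v,\qquad \sigma_b^2=\frac{16a^2b^2}{\tau^2}\,\Sigma_u.$$
\end{theorem}
\begin{proof}
For real $s_1,s_2$, Lemma \ref{brackets} gives, in $L^1$,
\begin{equation}\label{form}
\frac1T[s_1N+s_2M]_T=\av{\langle Q(s_1u+s_2v),s_1u+s_2v\rangle}\to s_1^2\Sigma_u+s_2^2\Sigma_v.
\end{equation}
By Proposition \ref{clt} and the Cram\'er--Wold device, $(M_T,N_T)/\sqrt T$ converges in law to a pair of independent centered Gaussian variables with variances $\Sigma_v$ and $\Sigma_u$. By \eqref{rep},
$$\sqrt T(\tilde a_T-a)=-\frac{2M_T+r_T}{4H_T\sqrt T},\qquad
\sqrt T(\tilde b_T-b)=-\frac{N_T+r_T'}{Y_T\sqrt T}.$$
Here $r_T/\sqrt T$ and $r_T'/\sqrt T$ tend to zero in $L^1$. Theorem \ref{consistency} and Slutsky's lemma finish the proof.
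\end{proof}

\subsection{Asymptotic normality of $\hat a_T$, $\hat b_T$ and comparison of variances}
The other family needs no further stochastic analysis.

\begin{theorem}\label{hat}
Let $\kappa=\frac a{b(b+1)}$. Then
$$\sqrt T(\hat a_T-a,\hat b_T-b)\Rightarrow(\zeta_a+\kappa\zeta_b,\ \zeta_b+\kappa^{-1}\zeta_a).$$
In particular, $\hat a_T$ and $\hat b_T$ are asymptotically normal, and their limiting variances strictly exceed those of $\tilde a_T$ and $\tilde b_T$:
$$\hat\sigma_a^2=\sigma_a^2+\kappa^2\sigma_b^2>\sigma_a^2,\qquad
\hat\sigma_b^2=\sigma_b^2+\kappa^{-2}\sigma_a^2>\sigma_b^2.$$
\end{theorem}
\begin{proof}
By \eqref{estimators},
$$4bI_T(\hat a_T-a)=(4aI_T-\tau)(\hat b_T-b)=4(b+1)H_T(\tilde a_T-a)+4aY_T(\tilde b_T-b),$$
since each of the three expressions equals $(b+1)\tau-4abI_T$. By Theorem \ref{consistency}, both $4aI_T-\tau$ and $4aY_T$ tend to $\tau/b$, while both $4bI_T$ and $4(b+1)H_T$ tend to $\kappa^{-1}\tau/b$. The limit law follows from Theorem \ref{tilde} and Slutsky's lemma. The variances add by independence, and $\sigma_a^2,\sigma_b^2>0$ by Lemma \ref{brackets}.
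\end{proof}

It remains to check that these are the variances stated in \cite{J}. They are written there with the operators from $V$ to $L^2(D)$ given by
$$\tilde R_1x=x_2,\qquad \tilde R_2x=2ax_1,\qquad \tilde Rx=\frac{2a}{b+1}x_1+x_2.$$

\begin{proposition}\label{traces}
The limiting variances satisfy
\begin{align*}
\sigma_a^2&=\frac{4a^2}{\tau^2}\Tr(Q\tilde R_1Q_\infty\tilde R_1^*),&
\sigma_b^2&=\frac{4b^2}{\tau^2}\Tr(Q\tilde R_2Q_\infty\tilde R_2^*),\\
\hat\sigma_a^2&=\frac{4a^2}{\tau^2}\Tr(Q\tilde RQ_\infty\tilde R^*),&
\hat\sigma_b^2&=\frac{4b^2(b+1)^2}{\tau^2}\Tr(Q\tilde RQ_\infty\tilde R^*).
\end{align*}
\end{proposition}
\begin{proof}
Let $\Lambda x=s_1x_1+s_2x_2$, and let $x_0$ have the invariant law. Taking expectations in \eqref{form} gives
$$\Tr(Q\Lambda Q_\infty\Lambda^*)=\E\langle Q\Lambda X,\Lambda X\rangle=s_1^2\Sigma_u+s_2^2\Sigma_v.$$
The traces for $\tilde R_1$, $\tilde R_2$ and $\tilde R$ are therefore $\Sigma_v$, $4a^2\Sigma_u$ and $\Sigma_v+\frac{4a^2}{(b+1)^2}\Sigma_u$. Substituting them gives the variances in Theorems \ref{tilde} and \ref{hat}.
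\end{proof}

\begin{remark}
By \eqref{Sigma}, these three traces are the double series of \cite{J}, Remarks 5.5 and 5.9. If every $e_n$ is an eigenvector of $Q$, only the terms with $n=k$ remain. Since $\Gamma_{nn}=16a^2b\alpha_n$, we then have
$$\sigma_a^2=a\,\frac{\Tr(Q^2)}{\tau^2},\qquad \sigma_b^2=4ab\,\frac{\Tr(Q^2(-A)^{-1})}{\tau^2},$$
in agreement with \cite{J}, Remark 5.11.
\end{remark}

\section{Examples}\label{examples}

Let $D$ be bounded with smooth boundary, and let $\Delta_D$ be the Laplacian with domain $H^2(D)\cap H_0^1(D)$. It has an orthonormal basis of eigenfunctions, with eigenvalues $-\mu_n$, where $0<\mu_1\le\mu_2\le\cdots$. Both examples of \cite{J} are covered.

\begin{example}
The wave equation \eqref{wave} corresponds to $A=\Delta_D$, $\alpha_n=\mu_n$ and $V=H_0^1(D)\times L^2(D)$. Theorems \ref{consistency}, \ref{tilde} and \ref{hat} hold for every nonzero nuclear covariance $Q$. This includes a noise of rank one, that is, a fixed spatial profile driven by a single scalar Brownian motion.
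\end{example}

\begin{example}
The plate equation arises when $b\Delta u$ in \eqref{wave} is replaced by $-b\Delta^2u$, with $u=\Delta u=0$ on $\partial D$. Here $A=-\Delta_D^2$, $\alpha_n=\mu_n^2$ and $V=\Dom(\Delta_D)\times L^2(D)$, and the same theorems apply.
\end{example}

\begin{thebibliography}{99}

\bibitem{C} P.-L. Chow, \emph{Asymptotics of solutions to semilinear stochastic wave equations}, Ann. Appl. Probab. \textbf{16} (2006), 757--789.

\bibitem{DZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, Cambridge, 1992.

\bibitem{DK} A. Der Kiureghian, \emph{Structural response to stationary excitation}, J. Engrg. Mech. Div. \textbf{106} (1980), no. 6.

\bibitem{E} N. Etemadi, \emph{An elementary proof of the strong law of large numbers}, Z. Wahrsch. Verw. Gebiete \textbf{55} (1981), 119--122.

\bibitem{J} J. Jan\'ak, \emph{Parameter estimation for stochastic partial differential equations of second order}, arXiv:1806.04045 (2018). Statement numbers refer to this version.

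\bibitem{J2} J. Jan\'ak, \emph{Parameter estimation for stochastic wave equation based on observation window}, arXiv:1806.07743 (2018).

\bibitem{KL} T. Koski and W. Loges, \emph{On minimum-contrast estimation for Hilbert space-valued stochastic differential equations}, Stochastics \textbf{16} (1986), 217--225.

\bibitem{KM} P. K\v{r}\'{\i}\v{z} and B. Maslowski, \emph{Central limit theorems and minimum-contrast estimators for linear stochastic evolution equations}, arXiv:1805.10964 (2018).

\bibitem{K} Yu. A. Kutoyants, \emph{Statistical Inference for Ergodic Diffusion Processes}, Springer, London, 2004.

\bibitem{LL} W. Liu and S. V. Lototsky, \emph{Estimating speed and damping in the stochastic wave equation}, arXiv:0810.0046 (2008).

\bibitem{MP} B. Maslowski and J. Posp\'{\i}\v{s}il, \emph{Ergodicity and parameter estimates for infinite-dimensional fractional Ornstein--Uhlenbeck process}, Appl. Math. Optim. \textbf{57} (2008), 401--429.

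\bibitem{SF} M. K. Shirani Faradonbeh and M. S. Shirani Faradonbeh, \emph{Reinforcement learning policies in continuous-time linear systems}, arXiv:2109.07630 (2021).

\end{thebibliography}

\end{document}
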